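\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}

\title{Limits of Causal Feedback and Input-to-state Stabilization in the Spatial Sup-norm for Heat Equations with Super-linear Destabilizing Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether boundary feedback can make $u_t=\Delta u+g(u)+f$ input-to-state stable (ISS) in the spatial sup-norm, on a smooth bounded domain of $\R^n$, when $g$ is odd, super-linear and destabilizing. We prove that it cannot for $g(u)=|u|^{p-1}u$ with $p>1$ and $(n-2)p<n+2$, nor for $g(u)=u\ln^\alpha(1+u^2)$ with $\alpha>2$. Every causal controller, even one that acts on the whole boundary and measures both the state and the disturbance, is defeated by a bounded in-domain disturbance depending only on time. This includes the $1$-D cubic equation, which is known to be globally null controllable. For $0<\alpha\le2$, we construct a discontinuous full-state Dirichlet feedback, acting on any nonempty open part of the boundary, that gives ISS with respect to in-domain and boundary disturbances. For $\alpha<2$, the best achievable in-domain gain grows like $r\exp(C\ln^{\alpha/2}r)$, up to the value of $C$.
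\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), due to Sontag \cite{Sontag}, bounds the state of a system by a decaying function of the initial state plus a function of the size of the disturbances. Its theory for PDEs is surveyed in \cite{KKbook,MP}. Zheng, Zhu and Dashkovskiy \cite{ZZD} proved ISS in the spatial sup-norm, in any dimension, for parabolic equations with in-domain and boundary disturbances and a monotone damping term such as $u\ln(1+u^2)$. They also treated a $1$-D linear equation with a destabilizing term under backstepping feedback. They left open how to obtain ISS in the sup-norm when a destabilizing term is present and the equation is super-linear or the domain is higher dimensional.

Known feedback designs stop short of a super-linear destabilizing term with large data. The global $1$-D results of Karafyllis and Krstic use a small-gain condition \cite{KK1} or damping at large amplitude \cite{KK2}, and \cite{KK1} also shows that boundary feedback cannot assign gains arbitrarily. For equations that blow up in open loop, \cite{BMWK} gives stabilization with an estimated region of attraction.

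Much more is known about open-loop control without disturbances. Fern\'andez-Cara and Zuazua \cite{FCZ} proved global null controllability for nonlinearities that are $o(|u|\ln^{3/2}|u|)$. They also found an \emph{even} nonlinearity of growth $|u|\ln^\alpha|u|$, $\alpha>2$, for which no control prevents blow-up. For the odd terms $\pm u\ln^\alpha(2+|u|)$, global null controllability was recently proved by Le Balc'h \cite{LB} for $1<\alpha<2$, and by Chorfi, Et-Tahri and Maniar \cite{CEM} for $\alpha=2$. The obstruction of \cite{FCZ} uses the constant sign of the nonlinearity, and it does not extend to all odd terms: L\"u and Wang \cite{LW} proved that $u_t=u_{xx}+u^3$ is globally null controllable from one endpoint in arbitrarily small time. One might therefore expect every odd destabilizing term to be manageable by a good enough feedback.

This paper shows that the expectation is false, and locates the exact threshold in the logarithmic scale. The obstruction is the time that a boundary action needs to reach the interior. If the closed loop has amplitude at most $A$ near a point, a correction travels there with speed at most of order $\sqrt{g'(A)}$. Until it arrives, an unforeseen change of the disturbance grows freely. We prove that, at a suitably chosen point, this growth is incompatible with the bound $A$.

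The main contributions are the following.
\begin{enumerate}[(i)]
\item For Sobolev subcritical powers, and for growth $u\ln^\alpha|u|$ with $\alpha>2$, no causal controller keeps the state bounded under all bounded in-domain disturbances, whatever it measures.
\item For growth $u\ln^\alpha|u|$ with $0<\alpha\le2$, a state feedback on any nonempty open part of the boundary gives ISS in the spatial sup-norm. At $\alpha=2$, no smallness of the coefficient or of the domain is needed.
\item For $0<\alpha<2$, the best in-domain gain is $r\exp(C\ln^{\alpha/2}r)$ for large $r$, up to the value of $C$.
\end{enumerate}

The proof of (i) applies a doubling argument, in the spirit of \cite{PQS}, to all closed-loop trajectories at once. In the logarithmic case it also needs a lower bound for a solution on a set of positive measure, with a loss that is linear in the size of the potential. We obtain this bound from the frequency function of Poon \cite{Poon}, in a nonlinear form modelled on \cite{GK}, and the multiscale method of Logunov and Malinnikova \cite{LM}; see \cite{WZ} for related results on linear heat equations. The proof of (ii) uses the device of \cite{LB}, in which the Carleman weight prescribes the potential of the linear control problem. The new points there are robustness to disturbances, the sharp cost, and a hierarchy of increasingly fast controllers at $\alpha=2$.

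Section~\ref{sec:main} states the problem and the main results. Section~\ref{sec:ex} gives two examples, Section~\ref{sec:rel} draws consequences for relative stability, and Section~\ref{sec:end} contains concluding remarks. The main proofs are in the Appendix.

\medskip\noindent\textbf{Notations.} $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with smooth boundary, and $\Gamma$ is a nonempty relatively open subset of $\partial\Omega$. We write $Q_T:=\Omega\times(0,T)$, $\partial_lQ_T:=\partial\Omega\times(0,T)$, $\|\cdot\|:=\|\cdot\|_{L^\infty(\Omega)}$ and $\xi_+:=\max\{\xi,0\}$. $B_R$ is the ball of radius $R$ about $0$, and $\mathcal C_\rho:=(-\rho,\rho)^n$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual ones. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

\section{Problem setting and main results}\label{sec:main}

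\subsection{Problem formulation and well-posedness}

We consider the system
\begin{equation}\label{sys}
u_t=\Delta u+g(u)+f\ \text{ in }\Omega\times(0,\infty),\qquad u=U+d\ \text{ on }\partial\Omega\times(0,\infty),\qquad u(\cdot,0)=u^0 .
\end{equation}
The control $U$ vanishes outside $\Gamma$, and $u^0\in L^\infty(\Omega)$. The control and the disturbances $f,d$ are measurable and bounded on bounded time intervals.

Throughout, $g\in C^1(\R)$ has the form $g(\xi)=a(|\xi|)\xi$ with $a\ge0$ nondecreasing. We study two classes:
\begin{enumerate}
\item[$(\mathrm L_\alpha)$] $\xi a'(\xi)\asymp\ln^{\alpha-1}\xi$ for large $\xi$, where $\alpha>0$;
\item[$(\mathrm P)$] $g(\xi)=c_0\xi+|\xi|^{p-1}\xi$, where $c_0\ge0$, $p>1$ and $(n-2)p<n+2$.
\end{enumerate}
Under $(\mathrm L_\alpha)$ we have $a(\xi)\asymp g'(\xi)\asymp\ln^\alpha\xi$ for large $\xi$. Examples are $c_0\xi+c_1\xi\ln^\alpha(1+\xi^2)$ and $c_0\xi+c_1\xi\ln^\alpha(2+|\xi|)$, with $c_0\ge0$ and $c_1>0$.

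Solutions are locally bounded mild solutions, defined through the Green and Poisson kernels of the heat equation. No compatibility condition is imposed. For a given $U$, standard theory \cite{LSU} gives a unique maximal solution, which continues as long as it stays bounded. It obeys the comparison principle, and in the interior it is continuous and locally in $W^{2,1}_q$ for all $q<\infty$.

\subsection{Notions of causality and stabilizability}

\begin{definition}
A \emph{causal controller} is a rule that determines $U$ on $(0,t)$, for every $t$, from the restrictions of $u,f,d$ to $[0,t]$. The closed loop is required to have a unique maximal solution, whose restriction to $[0,t]$ depends only on $u^0$ and on the disturbances up to time $t$. A \emph{state feedback} is a causal controller that uses only $u$.
\end{definition}

A controller may thus be nonlinear, time-varying, dynamic and discontinuous.

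\begin{definition}
A closed loop is \emph{ISS in the spatial sup-norm} if all its solutions are global and there are $\beta\in\mathcal{KL}$ and $\gamma_f,\gamma_d\in\mathcal K$ such that
\begin{equation}\label{iss}
\|u(\cdot,T)\|\le\beta(\|u^0\|,T)+\gamma_f\big(\|f\|_{L^\infty(Q_T)}\big)+\gamma_d\big(\|d\|_{L^\infty(\partial_lQ_T)}\big),\quad\forall T>0 .
\end{equation}
\end{definition}

The negative results use no boundary or initial condition, so we state them for a more general object.

\begin{definition}
For $T,D>0$, let $\mathbb F_D:=\{f\in C([0,T]):f(0)=0,\ |f|\le D\}$. A \emph{causal family} is a family $(u_f)_{f\in\mathbb F_D}$ of continuous distributional solutions of $u_t=\Delta u+g(u)+f(t)$ in $Q_T$, such that $u_f=u_{\tilde f}$ on $\Omega\times(0,t]$ whenever $t<T$ and $f=\tilde f$ on $[0,t]$. Its \emph{amplitude} is $\mathcal M:=\sup_{f\in\mathbb F_D}\sup_{Q_T}|u_f|$.
\end{definition}

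\subsection{Main results}

\begin{theorem}\label{thm:neg}
Let $T>0$. There are $D_*,c_*>0$, depending only on $\Omega,T,g$, such that the following holds for every $D\ge D_*$ and every causal family indexed by $\mathbb F_D$.
\begin{enumerate}[(i)]
\item If $g$ satisfies $(\mathrm P)$, or $(\mathrm L_\alpha)$ with $\alpha>2$, then $\mathcal M=\infty$.
\item If $g$ satisfies $(\mathrm L_\alpha)$ with $0<\alpha\le2$, then $\mathcal M\ge D\exp(c_*\ln^{\alpha/2}D)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pos}
Let $g$ satisfy $(\mathrm L_\alpha)$ with $0<\alpha\le2$. There is a state feedback that makes \eqref{sys} ISS in the spatial sup-norm, with
\begin{equation}\label{gain}
\gamma_f(r)=\gamma_d(r)=r\exp\big(C\ln^m(2+r)\big),
\end{equation}
where $C,m>0$ depend only on $\Omega,\Gamma,g$. If $\alpha<2$, one can take $m=\alpha/2$ and $\beta(r,t)=2^{-t}\gamma_f(r)$.
\end{theorem}

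\begin{corollary}\label{cor}
Under $(\mathrm L_\alpha)$, some causal controller makes \eqref{sys} ISS in the spatial sup-norm if and only if $\alpha\le2$.

Moreover, in the cases of Theorem~\ref{thm:neg}(i) there is $D_*$ with the following property. For every causal controller and every $u^0$, there is a continuous $f=f(t)$ with $|f|\le D_*$ for which the solution with $d=0$ is not global or is unbounded.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:pos}, it suffices to prove the second statement. Take $D_*$ for $T=1$, and suppose that all the solutions in question are global. Assume that $f$ has been chosen on $[0,2j]$, with $f(2j)=0$. Its continuations to $[2j,2j+1]$ generate a causal family, so one of them makes $|u|$ exceed $j$. Choose it, and return linearly to $0$ on $[2j+1,2j+2]$. Induction on $j$ defines $f$, and causality shows that its solution is unbounded.
\end{proof}

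\begin{remark}
Theorem~\ref{thm:neg} can be applied in any ball contained in $\Omega$. It therefore also covers Neumann and Robin actuation, and distributed actuation that leaves a ball uncontrolled.
\end{remark}

\begin{remark}
Theorem~\ref{thm:pos} is an existence result. Its feedback has memory, uses exact knowledge of $g$ and of the state, and is not claimed to be continuous. It samples the state finitely often on each bounded time interval and monitors $\|u(\cdot,t)\|$ between samples.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

\subsection{A super-linear equation in any dimension}

Reversing the signs of the reaction terms in the first example of \cite{ZZD} gives
\begin{equation}\label{ex1}
u_t=\Delta u+c_0u+u\ln(1+u^2)+f,\qquad u|_{\partial\Omega}=U+d,\qquad c_0\ge0 .
\end{equation}

\begin{proposition}
Some state feedback makes \eqref{ex1} ISS in the spatial sup-norm with both gains equal to $r\exp(C\sqrt{\ln(2+r)})$. For every causal controller that achieves \eqref{iss}, one has $\gamma_f(r)\ge r\exp(c_*\sqrt{\ln r})$ for large $r$.
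\end{proposition}

\begin{proof}
Here $(\mathrm L_1)$ holds. Apply Theorem~\ref{thm:pos}, and apply Theorem~\ref{thm:neg}(ii) to the solutions with $u^0=0$ and $d=0$.
\end{proof}

\subsection{The $1$-D cubic equation}

Consider
\begin{equation}\label{ex2}
u_t=u_{xx}+u^3+f(t),\quad x\in(0,1),\qquad u(0,t)=0,\quad u(1,t)=U(t).
\end{equation}

\begin{proposition}
For $f=0$, every bounded initial state of \eqref{ex2} can be steered to zero in any prescribed time by a bounded control. Nevertheless, under every causal controller, some bounded $f$ makes the solution with $u^0=0$ non-global or unbounded.
\end{proposition}

\begin{proof}
The first statement is \cite[Theorem 1.2]{LW}. The second is Corollary~\ref{cor}.
\end{proof}

\section{Application to relative stability}\label{sec:rel}

Following \cite{ZZD}, call a closed loop with global solutions \emph{relatively $\mathcal K$-equi-stable} (RKES) if there are $\gamma_f,\gamma_d\in\mathcal K$ such that any two solutions with the same initial state satisfy
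\[
\|u_1-u_2\|_{L^\infty(Q_T)}\le\gamma_f\big(\|f_1-f_2\|_{L^\infty(Q_T)}\big)+\gamma_d\big(\|d_1-d_2\|_{L^\infty(\partial_lQ_T)}\big),\quad\forall T>0 .
\]
It is \emph{relatively Lipschitz-equi-stable} (RLES) if both gains are linear. In \cite{ZZD}, ISS is deduced from RLES. That route is closed for the equations studied here.

\begin{proposition}
Under $(\mathrm P)$ or any $(\mathrm L_\alpha)$, no causal controller makes \eqref{sys} RLES. Under $(\mathrm P)$, or $(\mathrm L_\alpha)$ with $\alpha>2$, none makes it RKES.
\end{proposition}

\begin{proof}
Fix $u^0$, $d=0$ and $T=1$. Comparison with the undisturbed solution gives $\mathcal M\le C+\gamma_f(D)$ for all $D$. Now apply Theorem~\ref{thm:neg}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Within the class $(\mathrm L_\alpha)$, boundary ISS stabilization in the sup-norm is possible exactly when $\alpha\le2$. The threshold does not depend on the dimension or on the size of the actuator. It is the exponent at which the Keller--Osserman integral $\int^\infty(\xi g(\xi))^{-1/2}\,\mathrm d\xi$ passes from divergence to convergence.

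Several questions remain. The proof for powers uses $(n-2)p<n+2$, and we do not know whether this restriction is needed. At $\alpha=2$, the upper and lower bounds on the gain do not match. The impossibility theorem uses in-domain disturbances and says nothing about systems disturbed only on the boundary. Finally, explicit feedbacks with the gain \eqref{gain} would be of interest.

\appendix
\section{Proofs of main results}

\subsection{The response to an unforeseen disturbance}

Since $a$ is nonnegative and nondecreasing, considering equal and opposite signs separately gives
\begin{equation}\label{quot}
\frac{g(\xi_1)-g(\xi_2)}{\xi_1-\xi_2}\ge\frac12a\big(\max\{|\xi_1|,|\xi_2|\}\big)\ge\frac12a\big(|\xi_1-\xi_2|/2\big).
\end{equation}
In the next lemma, the origin has been moved to an interior point of $Q_T$.

\begin{lemma}\label{lem:cause}
Let $B,\delta>0$, $0<\rho\le1$ and $K\ge\max\{1,\sup_{|\xi|\le B}g'\}$. Put $k:=\sqrt K$ and $t_c:=\rho/(16k)$. Let $u,u^\pm$ be the members of a causal family with disturbances $f$ and $f\pm\delta\min\{1,(1+t/t_c)_+\}$. Assume that they are bounded by $B$ on $\overline{\mathcal C_\rho}\times[-t_c,t_c]$, and that
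\begin{equation}\label{snr}
64n\big(1+B/(\delta t_c)\big)\le e^{k\rho/4}.
\end{equation}
Let $w^\pm:=\pm(u^\pm-u)$, and let $V^\pm$ be the difference quotient of $g$ between $u^\pm$ and $u$.
\begin{enumerate}[(i)]
\item On $\mathcal C_{\rho/2}\times[-t_c/2,t_c]$ we have $\delta t_c/16\le w^\pm\le2B$ and $w^\pm_t\ge\Delta w^\pm+V^\pm w^\pm$.
\item Let $(\lambda,\psi)$ be the first Dirichlet eigenpair of a ball in $\mathcal C_{\rho/2}$, with $\int\psi^2=1$. Let $W>0$ satisfy $a(W/2)\ge16\lambda$. If $\int\psi^2w^+(\cdot,t_0)\ge4W$ for some $|t_0|\le t_c/2$, then
\[
2W\exp\big(a(W/2)\,t_c/8\big)\le B .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function
\begin{equation}\label{barrier}
\Lambda(x,t):=2e^{2K(t+t_c)-k\rho}\sum_{i=1}^n\cosh(kx_i)
\end{equation}
solves $\Lambda_t=\Delta\Lambda+K\Lambda$. For $|t|\le t_c$, it is at least $1$ on $\partial\mathcal C_\rho$ and at most $2ne^{-k\rho/4}$ on $\mathcal C_{\rho/2}$.

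Let $I(t):=\int_{-t_c}^t\min\{1,1+t'/t_c\}\,\mathrm dt'$. Then $w^\pm_t=\Delta w^\pm+V^\pm w^\pm+\delta I'$ with $0\le V^\pm\le K$. By causality, $w^\pm(\cdot,-t_c)=0$. Hence $w^\pm-\delta I$ is a supersolution for $\partial_t-\Delta-V^\pm$ that vanishes initially and is at least $-2(B+\delta t_c)$ on the lateral boundary. Comparison gives
\[
w^\pm\ge\delta I-2(B+\delta t_c)\Lambda .
\]
Since $I\ge t_c/8$ for $t\ge-t_c/2$, the claim follows from \eqref{snr}.

(ii) We use Kaplan's eigenfunction method \cite{Kaplan}. Put $y:=\int\psi^2w^+$ and $\mu:=a(W/2)$. We have $\Delta(\psi^2)\ge-2\lambda\psi^2$, and \eqref{quot} gives $V^+w^+\ge\frac\mu2(w^+-W)$. Thus
\[
y'\ge-2\lambda y+\tfrac\mu2(y-W)\ge\tfrac\mu4y\qquad\text{whenever }y\ge4W .
\]
Integrate from $t_0$ to $t_c$ and use $y\le2B$.
\end{proof}

\subsection{A lower bound on a set of positive measure}

Let $G(\xi):=\int_0^\xi g$. Then $0\le2G(\xi)\le\xi g(\xi)$, and
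\begin{equation}\label{prim}
\xi g(\xi)-2G(\xi)=\int_0^{|\xi|}r^2a'(r)\,\mathrm dr .
\end{equation}

\begin{lemma}\label{lem:thick}
There are $C_0,c>0$, depending only on $n$, with the following property. Let $v$ be a bounded solution of $v_t=\Delta v+g(v)$ in $\R^n\times(-7\tau,7\tau)$ with $v(0,0)\ne0$. Assume that, everywhere,
\[
a(|v|)\le K,\qquad vg(v)-2G(v)\le v^2/\tau,\qquad|v|\le e^{N_0}|v(0,0)|,
\]
where $N_0\ge\max\{1,K\tau\}$. Put $R:=C_0\sqrt{N_0\tau}$. Then $|v|\ge e^{-C_0N_0}|v(0,0)|$ on a subset of $B_R\times(-2\tau,2\tau)$ of measure at least $c\tau|B_R|$.
\end{lemma}

\begin{proof}
After rescaling $x,t,v$ and $g$, we may assume $\tau=|v(0,0)|=1$. All constants in this proof depend only on $n$. Let $\Phi_s(x):=(4\pi s)^{-n/2}e^{-|x|^2/4s}$.

\emph{Step 1: a monotone frequency.} For $z=(y,t)$ with $|t|\le2$, and $0<s\le4$, put $\mathsf v(\xi,s):=v(y+\sqrt s\,\xi,t-s)$. It solves
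\[
-s\mathsf v_s=\Delta\mathsf v-\tfrac12\xi\cdot\nabla\mathsf v+sg(\mathsf v).
\]
Write $\langle\cdot\rangle$ for integration against $\Phi_1(\xi)\,\mathrm d\xi$, and define
\[
H=H_z(s):=\langle\mathsf v^2\rangle,\qquad\mathcal E:=\langle|\nabla\mathsf v|^2-2sG(\mathsf v)\rangle,\qquad\kappa:=\langle\mathsf vg(\mathsf v)-2G(\mathsf v)\rangle/H .
\]
Where $H>0$, we have $0\le\kappa\le\min\{1,K\}$. By interior regularity, $\nabla v$, $\nabla^2v$, $v_t$ and $\nabla v_t$ are bounded at the times considered. Integration by parts and the Cauchy--Schwarz inequality give
\[
sH'=2\mathcal E-2s\kappa H,\qquad\mathcal E'=2s\langle\mathsf v_s^2\rangle-2\langle G(\mathsf v)\rangle\ge\frac{s(H')^2}{2H}-KH .
\]
Therefore $(\mathcal E/H)'\ge-s\kappa H'/H-K\ge-2\kappa\mathcal E/H-K$. Since $\mathcal E/H+Ks\ge0$, the function
\[
\cN_z(s):=e^{2s}(\mathcal E/H+Ks)
\]
is nonnegative and nondecreasing, and $c\,\cN_z-4Ks\le sH'/H\le2\cN_z$. Forward uniqueness gives $H_z(4)>0$. The upper bound on $sH'/H$ then gives $H_z>0$ on $(0,4]$. We obtain
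\begin{align}
H_z(s')&\ge(s'/s)^{2\cN_z(s)}H_z(s)&&(s'\le s),\label{fa}\\
\cN_z(s)&\le C\big(\ln(H_z(2s)/H_z(s))+4Ks\big)&&(s\le2),\label{fb}\\
v(x,t')^2&\le Ce^{3Ks+|x-y|^2/s}H_z(s)&&(|t'-t|\le s/2).\label{fc}
\end{align}
To see \eqref{fc}, put $s'=t'-t+s\in[s/2,3s/2]$. Comparison gives $|v(\cdot,t')|\le e^{Ks'}\Phi_{s'}*|v(\cdot,t-s)|$. Then apply the Cauchy--Schwarz inequality and
\[
\int\frac{\Phi_{s'}(x-x')^2}{\Phi_s(x'-y)}\,\mathrm dx'\le C\exp\Big(\frac{|x-y|^2}{4s-2s'}\Big).
\]

Let $P:=B_{\sqrt{N_0}}\times(-1,1)$ and $z\in P$. By \eqref{fc} at the origin, $H_z(2)\ge e^{-CN_0}$, while $H_z\le e^{2N_0}$ always. Thus \eqref{fb} and \eqref{fa} yield
\begin{equation}\label{start}
\cN_z(1)\le CN_0,\qquad H_z(1)\ge e^{-CN_0},\qquad\forall z\in P .
\end{equation}

\emph{Step 2: the frequency halves nearby.} Let $z=(y,t)\in P$, $s\le1$ and $N\ge1$, with $\cN_z(s)\le N$ and $Ks\le N$. On $\R^n\times[t-s/2,t+s/2]$ consider
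\[
\Psi(x,t'):=\ln\frac{v(x,t')^2}{H_z(s)}-\frac{3|x-y|^2}{2s}-C'N\frac{|t'-t+s/8|}{s}.
\]
By \eqref{fa}, $H_z(s/8)\ge e^{-CN}H_z(s)$. Since $\int\Phi_{s/8}(x)e^{3|x|^2/2s}\,\mathrm dx\le C$, it follows that $\sup_x\Psi(x,t-s/8)\ge-CN$. On the other hand, \eqref{fc} gives
\[
\Psi\le CN-\frac{|x-y|^2}{2s}-C'N\frac{|t'-t+s/8|}{s}.
\]
Fix $C'$ large. Then $\Psi$ attains its maximum at a point $(x_*,t_*)$ with $|x_*-y|\le C\sqrt{Ns}$ and $|t_*-t|\le s/4$. The value $v_*:=v(x_*,t_*)$ satisfies $v_*^2\ge e^{-CN}H_z(s)$. By maximality, for $|t'-t_*|\le s/4$,
\begin{equation}\label{peak}
v(x,t')^2\le v_*^2\exp\Big(C\sqrt{N/s}\,|x-x_*|+\frac{3|x-x_*|^2}{2s}+CN\frac{|t'-t_*|}s\Big).
\end{equation}

Let $0<\theta\le1/100$, and let $z'=(y',t')$ satisfy
\begin{equation}\label{hole}
|y'-x_*|\le\theta\sqrt{Ns},\qquad|t'-t_*|\le\theta s .
\end{equation}
Integrating \eqref{peak} against $\Phi_{4\theta s}(\cdot-y')$ gives $H_{z'}(4\theta s)\le Ce^{C\theta N}v_*^2$. Applying \eqref{fc} with centre $z'$ gives $v_*^2\le Ce^{C\theta N}H_{z'}(2\theta s)$. These constants do not depend on $\theta$, so \eqref{fb} yields $\cN_{z'}(2\theta s)\le C(1+\theta N)$. Fix $\theta$ small and then $N_*\ge1$ large. We conclude that, if $N\ge N_*$,
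\begin{equation}\label{half}
\cN_{z'}(2\theta s)\le N/2\quad\text{for all $z'$ satisfying \eqref{hole}}.
\end{equation}

\emph{Step 3: the frequency halves at most points.} Let $N_*\le N\le CN_0$ and $0<\sigma'<\sigma\le1$, with $K\sigma\le N$. We claim that
\begin{equation}\label{porous}
X:=\{z\in P:\cN_z(\sigma)\le N,\ \cN_z(\sigma')>N/2\}\quad\text{satisfies}\quad|X|\le C(\sigma'/\sigma)^c|P| .
\end{equation}
Use the metric $\max\{|y-y'|/\sqrt N,|t-t'|^{1/2}\}$, and let $X_r$ be the $r$-neighbourhood of $X$. Take $s\in[\sigma'/(2\theta),\sigma]$ and $r=C\sqrt s$. By \eqref{half}, the ball of radius $r$ about any point of $X$ contains a ball of radius $\theta\sqrt s$ that misses $X$.

Choose a maximal $2r$-separated subset of $X$. The balls of radius $r$ about its points are disjoint, and those of radius $3r$ cover $X_r$. Each of the former contains a ball of radius $\theta\sqrt s/2$ lying in $X_r\setminus X_{\theta\sqrt s/2}$. Hence $|X_{\theta\sqrt s/2}|\le(1-c)|X_{C\sqrt s}|$. Iterating from $|X_{C\sqrt\sigma}|\le C|P|$ proves \eqref{porous}.

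\emph{Step 4: conclusion.} Put $M_j:=2^{-j}CN_0$, with $C$ so large that $M_0\ge N_*$ and $\cN_z(1)\le M_0$ on $P$. Put $\sigma_j:=2^{-lj(j+1)/2}$, and let $J$ be the first index with $M_J<N_*$. Apply \eqref{porous} with $(N,\sigma,\sigma')=(M_j,\sigma_j,\sigma_{j+1})$ for $j<J$. If the constant $l$ is large, the exceptional sets have total measure at most $|P|/2$.

On the remaining set $Y\subset P$, we have $\cN_z(\sigma_j)\le M_j$ for all $j\le J$. By \eqref{fa} and \eqref{start},
\[
H_z(\sigma_J)\ge H_z(1)\prod_{j<J}2^{-2l(j+1)M_j}\ge e^{-CN_0},\qquad\forall z\in Y .
\]
For $z\in Y$, apply the first part of Step 2 with $s=\sigma_J$ and $N=N_*$. By \eqref{peak}, the bound $K\sigma_J\le N_*$ and interior H\"older estimates, we have $|v|\ge|v_*|/2\ge e^{-CN_0}$ on a parabolic ball of radius $c\sqrt{\sigma_J}$ about $(x_*,t_*)$. This ball lies within parabolic distance $C\sqrt{\sigma_J}$ of $z$, and inside $B_{C\sqrt{N_0}}\times(-2,2)$. By Fubini's theorem, the union of these balls has measure at least $c|Y|\ge c|P|/2$.
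\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

Fix a closed cube in $Q_T$ of half-side $r_0\le1$. For $r\le r_0$, let $\mathcal Q_r$ be the concentric cube of half-side $r$. We always take $D\ge1$.

\medskip\noindent\textbf{Proof of (ii).} Put $L:=\ln D$, and suppose that $\mathcal M\le B:=D\exp(c_*L^{\alpha/2})$ with $c_*\le1$. Apply Lemma~\ref{lem:cause} at the centre of the cube, with $f=0$, $\delta=D$, $\rho=r_0$ and $K=\sup_{|\xi|\le D^2}g'\asymp L^\alpha$. Condition \eqref{snr} holds if $c_*$ is small and $D$ is large.

By part (i) of the lemma, part (ii) applies in $B_{\rho/2}$ with $W=Dt_c/64$. Since $a(W/2)\ge cL^\alpha$ and $t_c\asymp L^{-\alpha/2}$, we get $B\ge cDL^{-\alpha/2}\exp(cL^{\alpha/2})$. This is false for small $c_*$ and large $D$.

\medskip\noindent\textbf{Proof of (i).} Suppose that $\mathcal M<\infty$ for arbitrarily large $D$.

\emph{Step 1: choice of a trajectory and a point.} For large $A$, define
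\[
(B(A),\rho(A)):=\begin{cases}\big(A^{1+\varepsilon},\ (\ln\ln A)^{-2}\big)&\text{under }(\mathrm L_\alpha),\\ \big(2A,\ (\ln A)^{-2}\big)&\text{under }(\mathrm P),\end{cases}
\]
where $\varepsilon\in(0,1/100]$ depends only on $n$ and $g$ and is fixed in Step 2. Let
\[
M(r):=\sup\{|u_f(z)|:z\in\mathcal Q_r,\ f\in\mathbb F_{rD/r_0}\}\le\mathcal M .
\]
Take $f\in\mathbb F_{D/2}$ equal to $D/2$ at the times of $\mathcal Q_{r_0/2}$, and test its equation with a fixed bump function. This gives $D\le C(M(r_0/2)+g(M(r_0/2)))$. So $M(r_0/2)\to\infty$ as $D\to\infty$, uniformly over all families.

Start from $r=r_0/2$. As long as $M(r+\rho(M(r)))>B(M(r))$, replace $r$ by $r+\rho(M(r))$. Each replacement raises $\ln\ln M$, respectively $\ln M$, by at least a fixed amount. Hence for large $D$ the increments sum to less than $r_0/2$, and the process stops because $\mathcal M<\infty$. We obtain $r$ such that, with
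\[
A:=M(r),\qquad L:=\ln A,\qquad B:=B(A),\qquad\rho:=\rho(A),
\]
we have $r+\rho\le r_0$ and $M(r+\rho)\le B$. Here $A$ is as large as we wish.

Choose $f\in\mathbb F_{rD/r_0}$ and a point of $\mathcal Q_r$ at which $u:=u_f$ satisfies $|u|\ge A/2$, and move the origin there. Put $\delta:=\rho D$. Take $K:=\sup_{|\xi|\le A^2}g'\asymp L^\alpha$ under $(\mathrm L_\alpha)$, and $K:=\sup_{|\xi|\le2A}g'\asymp A^{p-1}$ under $(\mathrm P)$. In both cases
\begin{equation}\label{room}
k\rho/L\to\infty\quad\text{as }A\to\infty ;
\end{equation}
this is where $\alpha>2$ is used. The two perturbed disturbances of Lemma~\ref{lem:cause} lie in $\mathbb F_{(r+\rho)D/r_0}$, and \eqref{snr} follows from \eqref{room}. So the lemma applies.

\emph{Step 2: the logarithmic case.} Put $\tau:=\varepsilon L/K$, $N_0:=16\varepsilon L$ and $R:=C_0\sqrt{N_0\tau}$. By \eqref{room}, $\tau=o(t_c)$ and $R=o(\rho)$. Let $(\lambda,\psi)$ be the first eigenpair of $B_{2R}$, so that $\lambda=o(K)$. It suffices to find $\eta>0$, independent of $A$, with
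\begin{equation}\label{goal}
\int\psi^2w^+(\cdot,2\tau)\ge A^\eta .
\end{equation}
Indeed, for $W=A^\eta/4$ we have $a(W/2)\ge c_\eta K$. Lemma~\ref{lem:cause}(ii) then gives $\exp(c_\eta k\rho/128)\le A^2$, which contradicts \eqref{room}.

If $D\ge A^{1/4}$, then \eqref{goal} follows from $w^+\ge\delta t_c/16$. Assume therefore that $D\le A^{1/4}$. Let $v$ solve $v_t=\Delta v+g(v)$ in $\R^n$, with the value $u(\cdot,-7\tau)\one_{\mathcal C_\rho}$ at time $-7\tau$. By comparison, $v$ exists up to time $7\tau$ and $|v|\le Be^{14K\tau}=A^{1+15\varepsilon}$. The difference $u-v$ solves a linear equation with potential in $[0,K]$ and source $f$. The barrier \eqref{barrier} gives
\[
|u-v|\le14\tau De^{14K\tau}+2A^2\Lambda\le A^{1/2}\qquad\text{on }\mathcal C_{\rho/2}\times(-7\tau,7\tau).
\]
In particular, $|v(0,0)|\ge A/4$ and $|v|\le e^{N_0}|v(0,0)|$. By \eqref{prim},
\[
vg(v)-2G(v)\le CL^{\alpha-1}v^2\le C\varepsilon v^2/\tau .
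\]
Fix $\varepsilon$ so that $C\varepsilon\le1$ and $64C_0\varepsilon\le1$. Lemma~\ref{lem:thick} gives $|v|\ge A^{3/4}/4$ on a subset of $B_R\times(-2\tau,2\tau)$ of measure at least $c\tau|B_R|$. On this subset $|u|\ge A^{1/2}$, and so $V^+\ge cK$ by \eqref{quot}.

The function $\ell:=\ln w^+$ satisfies $\ell_t\ge\Delta\ell+|\nabla\ell|^2+V^+$. Multiplying by $\psi^2$ and completing the square gives
\[
\frac{\mathrm d}{\mathrm dt}\int\psi^2\ell\ge\int\psi^2V^+-\lambda .
\]
We have $\psi^2\ge c/|B_R|$ on $B_R$, and $\ell\ge\ln(\delta t_c/16)\ge-C\ln L$. Integration over $(-2\tau,2\tau)$ yields
\[
\int\psi^2\ell(\cdot,2\tau)\ge cK\tau-4\lambda\tau-C\ln L\ge c\varepsilon L/2 .
\]
Jensen's inequality now gives \eqref{goal}.

\emph{Step 3: the power case.} Lemma~\ref{lem:cause}(i) implies $\delta t_c\le64A$, so $D\le CAkL^4$. Replace $u$ by $A^{-1}u(A^{-(p-1)/2}x,A^{-(p-1)}t)$, and rescale $w^\pm$ in the same way. On a cylinder about the origin whose size exceeds any fixed power of $L$, we then have
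\[
u_t=\Delta u+|u|^{p-1}u+F,\qquad|u|\le2,\qquad|u(0,0)|\ge\tfrac12,\qquad|F|\le A^{-c},\qquad|\ln w^\pm|\le CL .
\]

The rescaled $V^\pm$ dominate the difference quotients of $|\xi|^{p-1}\xi$, and $u^-<u<u^+$. Where $u>0$, convexity gives $V^+\ge pu^{p-1}$. There we also have
\[
V^-\ge u^{p-1}\inf_{y\ge0}\frac{1+y^p}{1+y}\ge\Big(1-\frac{p-1}e\Big)u^{p-1},
\]
because $y-y^p\le(p-1)y\ln(1/y)\le(p-1)/e$. The case $u<0$ is symmetric. Hence $\ell:=\frac12\ln(w^+w^-)$ satisfies
\[
\ell_t\ge\Delta\ell+|\nabla\ell|^2+p_1|u|^{p-1},\qquad p_1:=1+\tfrac12(p-1)(1-1/e)>1 .
\]
We use this inequality as stability is used for elliptic equations in \cite{Farina}. For a space-time cutoff $\chi$, multiplication by $(u\chi)^2$ gives
\[
p_1\iint|u|^{p+1}\chi^2\le\iint|\nabla(u\chi)|^2+CL\iint|u\chi|\,|(u\chi)_t| .
\]
Testing the equation with $u\chi^2$ gives
\begin{equation}\label{cacc}
\iint|\nabla(u\chi)|^2=\iint\Big(|u|^{p+1}\chi^2+u^2\big(|\nabla\chi|^2+\chi\chi_t\big)+Fu\chi^2\Big).
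\end{equation}
Combining the two, we get
\begin{equation}\label{stab}
\iint|u|^{p+1}\chi^2\le CL\iint\Big(|uu_t|\chi^2+u^2\big(|\nabla\chi|^2+|\chi\chi_t|\big)+|F|\chi^2\Big).
\end{equation}

Let $S\ge1$ be at most a fixed power of $L$, and let $P_S:=B_{\sqrt S}\times(-S,S)$. Denote the mean of $|u|^{p+1}$ over $P_S$ by $\mathsf e(S)$, and put
\[
q:=\frac{p+1}{p-1},\qquad Y^{p+1}:=\max\{\mathsf e(8S),(L^5/S)^q\}.
\]
The mean of $u^2$ over $P_{8S}$ is at most $Y^2$, and $Y^2/S\le L^{-5}Y^{p+1}$. All terms containing $F$ are smaller than any negative power of $L$. By \eqref{cacc}, the mean of $|\nabla u|^2$ over $P_{4S}$ is at most $CY^{p+1}$. Testing the equation with $u_t\chi^2$ then bounds the mean of $u_t^2$ over $P_{2S}$ by $CY^{p+1}/S$. Now \eqref{stab} gives
\[
\mathsf e(S)\le CL^{-3/2}Y^{p+1}\le L^{-1}\max\{\mathsf e(8S),(L^5/S)^q\}.
\]
Since $\mathsf e\le2^{p+1}$, a fixed number of iterations yields $\mathsf e(S)\le(L^5/S)^q$. Consequently,
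\begin{equation}\label{morrey}
\frac1S\iint_{P_S}|u|^{p+1}+\iint_{P_S}u_t^2\le CL^{5q}S^{-\nu},\qquad\nu:=q-\frac n2 .
\end{equation}
The condition $(n-2)p<n+2$ says exactly that $\nu>0$.

Take $S_1:=L^{(5q+1)/\nu}$ and $S_2:=S_1^{1+1/\nu}$. By \eqref{morrey} for $S_1$, there is $|t_1|<S_1$ with $\int_{B_1}|u(\cdot,t_1)|^{p+1}\le C/L$. By \eqref{morrey} for $S_2$,
\[
\|u(\cdot,0)-u(\cdot,t_1)\|_{L^2(B_1)}^2\le S_1\iint_{P_{S_2}}u_t^2\le C/L .
\]
Thus $\|u(\cdot,0)\|_{L^2(B_1)}\to0$ as $A\to\infty$. This contradicts $|u(0,0)|\ge1/2$ and the interior gradient estimate. \qed

\subsection{Construction of controlled trajectories}

Enlarge $\Omega$ across $\Gamma$ to a smooth bounded domain $O$ with $\partial\Omega\setminus\Gamma\subset\partial O$, and choose balls $\omega_0\Subset\omega\Subset O\setminus\overline\Omega$. By \cite[Chapter I, Lemma 1.1]{FI}, there is a smooth $\eta:\overline O\to[0,1]$ that is positive in $O$, vanishes on $\partial O$, and has no critical point in $\overline O\setminus\omega_0$. For parameters $\lambda,\sigma\ge1$ and $s\ge4\sigma$, put
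\[
b(x):=e^{2\lambda}-e^{\lambda\eta(x)}\ge1,\qquad\tau:=\frac{4\sigma}s,\qquad\Theta(t):=\frac{s}{1-(2t/\tau-1)^2},\qquad\varphi:=-\Theta b .
\]
On $(0,\tau)$ we have $\Theta=\sigma/t+\sigma/(\tau-t)\ge s$, $|\Theta'|\le\Theta^2/\sigma$ and $|\Theta''|\le2\Theta^3/\sigma^2$.

The next lemma is the Carleman estimate of \cite{FI}, with the potential kept in the symmetric part as in \cite{ZZ,CEM}. We include the proof because we need the pointwise condition \eqref{small}.

\begin{lemma}\label{lem:carl}
There are $\lambda,\sigma,s_0,\varepsilon_0,C$, depending only on $O,\omega_0,\omega,\eta$, with the following property. If $s\ge s_0$ and the bounded, locally Lipschitz function $V$ satisfies
\begin{equation}\label{small}
|V|+|\nabla V|\le\varepsilon_0\Theta^2,\qquad|V_t|\le\varepsilon_0\Theta^3\qquad\text{in }O\times(0,\tau),
\end{equation}
then every smooth $q$ on $\overline O\times[0,\tau]$ that vanishes on $\partial O$ satisfies
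\[
\iint\Theta^3e^{2\varphi}q^2\le C\iint e^{2\varphi}|q_t+\Delta q+Vq|^2+C\iint_{\omega\times(0,\tau)}\Theta^3e^{2\varphi}q^2 .
\]
\end{lemma}

\begin{proof}
Put $\psi:=e^\varphi q$ and $\mathsf m:=|\nabla\varphi|^2-\varphi_t+V$, and let
\[
M_1:=\psi_t-2\nabla\varphi\cdot\nabla\psi-2\psi\Delta\varphi,\qquad M_2:=\Delta\psi+\mathsf m\psi .
\]
Then $M_1+M_2=e^\varphi(q_t+\Delta q+Vq)-\psi\Delta\varphi$. Integration by parts, with $\mathbf n$ the outer normal, gives
\begin{align*}
\iint M_1M_2={}&\iint\big(2\nabla^2\varphi(\nabla\psi,\nabla\psi)+\Delta\varphi|\nabla\psi|^2\big)-\int_0^\tau\!\!\int_{\partial O}\partial_{\mathbf n}\varphi\,|\partial_{\mathbf n}\psi|^2\\
&+\iint\big(\nabla\varphi\cdot\nabla\mathsf m-\mathsf m\Delta\varphi-\tfrac12\mathsf m_t-\Delta^2\varphi\big)\psi^2 .
\end{align*}
The boundary term is nonnegative, since $\partial_{\mathbf n}\varphi\le0$. The first integrand is at least $\Theta e^{\lambda\eta}(\lambda^2|\nabla\eta|^2-C\lambda)|\nabla\psi|^2$. Also
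\[
\nabla\varphi\cdot\nabla|\nabla\varphi|^2-|\nabla\varphi|^2\Delta\varphi\ge\Theta^3e^{3\lambda\eta}(\lambda^4|\nabla\eta|^4-C\lambda^3).
\]
Fix $\lambda$ so that both brackets are at least $1$ outside $\omega_0$. The remaining coefficients of $\psi^2$, and $(\Delta\varphi)^2$, are bounded by $C(\sigma^{-1}+s^{-1}+\varepsilon_0)\Theta^3$. For large $\sigma,s_0$ and small $\varepsilon_0$, we get
\[
\iint\big(M_2^2+\Theta|\nabla\psi|^2+\Theta^3\psi^2\big)\le C\iint e^{2\varphi}|q_t+\Delta q+Vq|^2+C\iint_{\omega_0\times(0,\tau)}\big(\Theta|\nabla\psi|^2+\Theta^3\psi^2\big).
\]
To remove the local gradient term, multiply $M_2$ by $\Theta\zeta^2\psi$, where $\zeta\in C_c^\infty(\omega)$ equals $1$ on $\omega_0$. Then integrate by parts and use $|\mathsf m|\le C\Theta^2$.
\end{proof}

From now on, $\lambda$ and $\sigma$ are fixed. For a positive constant multiple $E$ of $e^\varphi$, let
\[
\mathcal W:=\{w\in L^2(Q_\tau):\ \|w/E\|_{L^2(Q_\tau)}\le1,\ |w|\le E\Theta^{n+2}\}.
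\]
The next lemma is the fixed point argument of \cite{LB}, which builds on \cite{ELM}, in the form that we need.

\begin{lemma}\label{lem:plan}
There is $s_1$, depending only on the geometry, such that the following holds for $s\ge s_1$. Let $\chi:O\to[0,1]$ be Lipschitz. Assume that
\begin{enumerate}[(a)]
\item $V:=\chi a(E)$ satisfies \eqref{small};
\item $\xi a'(\xi)\le s$ for $0<\xi\le\sup_{\{\chi>0\}\times(0,\tau)}E\Theta^{n+2}$;
\item $F:\mathcal W\to L^2(Q_\tau)$ is continuous, and $|F(w)|\le E+s|w|$.
\end{enumerate}
Then some $w\in\mathcal W$ solves $w_t=\Delta w+\chi g(w)+F(w)$ in $Q_\tau$ and vanishes at $t=0$, at $t=\tau$, and on $\partial\Omega\setminus\Gamma$.
\end{lemma}

\begin{proof}
For $w\in\mathcal W$, put $S(w):=\chi\,(a(|w|)-a(E))w+F(w)$, extended by zero to $O$. By (b), $\chi|a(|w|)-a(E)|\le s\,|\ln(|w|/E)|$. Hence
\[
|S(w)|\le C\Theta(E+|w|\ln\Theta),\qquad\|S(w)/(E\Theta^{3/2})\|_{L^2}\le Cs^{-1/2}\ln s .
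\]

By Lemma~\ref{lem:carl}, the functional $q\mapsto\iint Sq$ is bounded for the Hilbert norm defined by the right-hand side of that lemma. The Riesz theorem gives a pair $(\tilde w,h)$, linear in $S$, such that
\[
-\iint\tilde w(q_t+\Delta q+Vq)=\iint(S+h\one_\omega)q
\]
for all such $q$, and
\[
\|\tilde w/E\|_{L^2}+\|h/(E\Theta^{3/2})\|_{L^2}\le C\|S/(E\Theta^{3/2})\|_{L^2}.
\]
Thus $\tilde w$ is the solution of $\tilde w_t=\Delta\tilde w+V\tilde w+S+h\one_\omega$ in $O$ with zero initial and boundary values. For $S=S(w)$ and large $s$, we have $\|\tilde w/E\|_{L^2}\le1$.

Let $(x,t)\in\overline\Omega\times(0,\tau)$, and consider the backward parabolic cylinder of radius $1/\Theta(t)$ at this point. It misses $\omega$. On it, $E$ and $\Theta$ vary by bounded factors, and $|V|\le C\Theta(t)^2$. The local $L^2$--$L^\infty$ estimate \cite{LSU}, valid up to $\partial O$, gives
\[
|\tilde w|/E\le C\Theta^{(n+2)/2}+C\Theta^{n+1}\ln\Theta\le\Theta^{n+2}\qquad\text{at }(x,t).
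\]

So $w\mapsto\tilde w|_{Q_\tau}$ maps the closed convex set $\mathcal W$ into itself. Its range is relatively compact in $L^2$, by the energy estimate. If $w_j\to w$ in $L^2$, then $S(w_j)\to S(w)$ in $L^2$, and hence weakly in the weighted space, where the sequence is bounded. Together with compactness, this proves continuity. Schauder's theorem gives a fixed point. It vanishes at $t=\tau$ because $E\Theta^{n+2}$ does.
\end{proof}

\subsection{From halving the norm to ISS}

Below, $D$ denotes a common bound for $|f|$ and $|d|$. By causality, to prove \eqref{iss} at time $T$ we may set the disturbances to zero after $T$.

\begin{lemma}\label{lem:sup}
Let $\gamma\in\mathcal K_\infty$ with $\gamma(r)\ge r$. Suppose that for each $r>0$ there are a time $T(r)$ and a state feedback on $[0,T(r)]$ such that
\begin{equation}\label{Q}
\|u^0\|\le r,\quad\gamma(D)\le r/2\qquad\Longrightarrow\qquad\sup_{t\le T(r)}\|u(\cdot,t)\|\le\gamma(r),\quad\|u(\cdot,T(r))\|\le r/2 .
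\end{equation}
Suppose that these feedbacks are defined, and produce bounded controls, as long as $u$ is bounded. Suppose also that $T$ and $1/T$ are bounded on bounded sets, and let $\overline T\ge T$ be continuous and nondecreasing. Then some state feedback achieves \eqref{iss}, with
\[
\beta(r,t)=\gamma\big(2^{1-t/\overline T(r)}r\big),\qquad\gamma_f(D)=\gamma_d(D)=\gamma\big(2\gamma(2\gamma(D))\big)+\gamma(CD).
\]
\end{lemma}

\begin{proof}
First let $r_0:=\|u^0\|>0$. Stage $i$ starts with $\|u\|\le r_i$ and runs the feedback for $r_i$. It \emph{fails} at the infimum of the times at which $\|u\|>\gamma(r_i)$. If there is no such time, the stage lasts for the time $T(r_i)$, and it fails if the final norm exceeds $r_i/2$. Put $r_{i+1}:=2\gamma(r_i)$ after a failure, and $r_{i+1}:=r_i/2$ otherwise. Then $\|u\|\le\gamma(r_i)$ throughout stage $i$.

By \eqref{Q}, a failure implies $r_i<2\gamma(D)$. Hence $r_i\le2\gamma(2\gamma(D))$ in all stages after the first failure. Each failure at least doubles $r_i$, so every run of consecutive failures is finite. Successful stages have lengths bounded below. The stages therefore do not accumulate, and the solution is global. Up to the first failure, $r_i=2^{-i}r_0$, and stage $i$ ends by the time $(i+1)\overline T(r_0)$. This proves the estimate.

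If $u^0=0$, apply $U=0$ until the first integer time at which $u\ne0$, or until $\|u\|$ exceeds $1$. Then start the stages with $r_0=\|u\|$ or $r_0=1$, respectively. By comparison on a unit time interval, $\|u\|\le CD$ during this wait, and $r_0\le CD$.
\end{proof}

Sums, multiples and compositions of functions of the form \eqref{gain} are bounded by a function of the same form, and $m$ need not change if $m\le1$. It remains to verify \eqref{Q} with such a $\gamma$.

\subsection{Proof of Theorem~\ref{thm:pos} for $\alpha<2$}

Let $\|u^0\|\le r$. With large constants $C_*$ and $R$, chosen in this order, put
\[
L:=\ln(R+r),\qquad s:=C_*L^{\alpha/2},\qquad C_1:=2+2\max b,\qquad E:=re^{C_1s+\varphi}.
\]
Then $E\Theta^{n+2}\le re^{C_1s}$, and $E\ge re^{2s}$ for $\tau/3\le t\le2\tau/3$. Since $\alpha<2$, we have $3re^{C_1s}\le e^{2L}$ for large $R$.

On $(0,e^{2L}]$ we have $a\le g'\le K:=CL^\alpha=Cs^2/C_*^2$. On the same interval, $\xi a'(\xi)\le CL^{(\alpha-1)_+}=o(s)$ as $R\to\infty$. Moreover, $|\nabla\ln E|\le C\Theta$ and $|\partial_t\ln E|\le C\Theta^2$. So for large $C_*$ and $R$, conditions (a) and (b) of Lemma~\ref{lem:plan} hold with $\chi=1$, and $K\tau\le s$.

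Let $\vartheta(t)$ equal $1$ on $[0,\tau/3]$, vanish on $[2\tau/3,\tau]$, and be affine in between. For $w\in\mathcal W$, let $y$ solve
\[
y_t=\Delta y+\frac{g(w+\vartheta y)-g(w)}{\vartheta}\ \text{ in }Q_{2\tau/3},\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=u^0 .
\]
By comparison, $|y|\le re^{Kt}\le re^s$. Hence $F(w):=-\vartheta'y$ satisfies $|F(w)|\le E$. It is continuous in $w$, by dominated convergence and Gronwall's lemma.

Take $w$ from Lemma~\ref{lem:plan}. Then $\bar u:=w+\vartheta y$ solves the undisturbed system with $U=w|_{\partial\Omega}$. It goes from $u^0$ to $0$ in time $\tau$, and $|\bar u|\le2re^{C_1s}$. Apply this control to the disturbed system. If $4De^s\le r$, comparison gives
\[
|u-\bar u|\le(1+t)e^{Kt}D\le r/2 .
\]
In that case $|u|\le3re^{C_1s}$ and $\|u(\cdot,\tau)\|\le r/2$.

Let $\gamma(r):=r\exp(C\ln^{\alpha/2}(2+r))$ with $C$ large, so that $\gamma(r)\ge3re^{C_1s}$. If $r<4De^s$, then $r<4D\sqrt{R+r}$. This gives $L\le C'\ln(2+D)$, and hence $r<2\gamma(D)$ for large $C$. So $\gamma(D)\le r/2$ implies $4De^s\le r$. Thus \eqref{Q} holds with $T(r)=\tau\le1$, and Lemma~\ref{lem:sup} with $\overline T=1$ completes the proof. \qed

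\subsection{Proof of Theorem~\ref{thm:pos} for $\alpha=2$}

At $\alpha=2$, the preceding estimates no longer keep the amplified disturbance below the size of the state. We therefore switch the nonlinearity on one thin shell at a time. For a small $h\in(0,1/2]$, fixed below, put
\[
\chi_\theta:=\min\{1,(b-\theta)_+/h\},
\]
and let $\Sigma_\theta$ be the system \eqref{sys} with $\chi_\theta g(u)$ in place of $g(u)$.

Call $\theta$ \emph{admissible} if there are $m\ge1$, $R\ge e$ and $\varepsilon\in(0,1/2]$ with the following property. For every positive $C^1$ function $M(t)$ with $-\varepsilon M\le M'\le0$, there is a sampled-data state feedback for $\Sigma_\theta$ such that
\begin{equation}\label{adm}
\|u^0\|\le M(0),\quad|f|,|d|\le M(t)\qquad\Longrightarrow\qquad\|u(\cdot,t)\|\le\gamma(M(t))\quad\forall t\ge0,
\end{equation}
where $\gamma(r):=r\exp(\ln^m(R+r))$.

The value $\theta=\max b$ is admissible. Indeed, then $\chi_\theta=0$, and we take $U=0$ and compare with $M(t)\phi(x)$, where $\phi\ge1$ and $-\Delta\phi\ge1+\varepsilon\phi$.

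We show below that, for $0\le\theta\le\max b$, admissibility of $\theta+h$ implies admissibility of $\theta$, with $h$ independent of $\theta$. After finitely many steps we reach $\chi_\theta\equiv1$. For this $\theta$, take $M(t)=re^{-\varepsilon t}$ and define $T(r)$ by $\gamma(M(T(r)))=r/2$. Then $T$ and $1/T$ are bounded on bounded sets, and \eqref{adm} gives \eqref{Q} by causality. So Lemma~\ref{lem:sup} proves the theorem.

\emph{Step 1: a simulated system.} Let $\theta+h$ be admissible, with constants $m,R',\varepsilon'$. Put
\[
\chi:=\chi_\theta,\qquad\chi^0:=\chi_{\theta+h},\qquad X:=\theta+3h-b .
\]
Then $\chi=\chi^0$ where $X\le h$, and $\chi=0$ where $X\ge3h$. Let $\varepsilon:=\varepsilon'/(8m+5)$, and let $M$ satisfy $-\varepsilon M\le M'\le0$. Define
\[
s(t):=\ln^{2m+1}(R+M(t)),\qquad t_0:=0,\qquad t_{i+1}:=t_i+4\sigma/s(t_i).
\]
The constant $R$ is chosen last, and $o(\cdot)$ refers to $R\to\infty$, uniformly in $M$ and $i$. For large $R$,
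\begin{equation}\label{slow}
M(t_{i+1})\ge M(t_i)/2,\qquad s(t_{i+1})\ge3s(t_i)/4 .
\end{equation}

The function $\widetilde M:=Ms^4$ satisfies $-\varepsilon'\widetilde M\le\widetilde M'\le0$. The new controller simulates the closed loop of $\Sigma_{\theta+h}$ associated with $\widetilde M$:
\[
\zeta_t=\Delta\zeta+\chi^0g(\zeta)+\tilde f,\qquad\zeta|_{\partial\Omega}=U_\zeta,\qquad\zeta(\cdot,0)=u^0 .
\]
It will choose $\tilde f$ with $|\tilde f|\le\widetilde M$. Then \eqref{adm} gives
\begin{equation}\label{zeta}
|\zeta|+|g(\zeta)|\le Me^{o(\sqrt s)},\qquad\ln(2+M+|\zeta|)=o(\sqrt s).
\end{equation}
With constants $\mu>0$ and $C_3\ge1$ fixed in Step 2, we maintain the bound
\begin{equation}\label{inv}
|u(\cdot,t_i)-\zeta(\cdot,t_i)|\le6C_3M(t_i)\exp\big(\mu s(t_i)X_+^2\big).
\end{equation}
It holds for $i=0$. If $\|u^0\|>M(0)$, or if \eqref{inv} ever fails, the controller applies $U=0$ from then on. We shall see that this does not happen under the hypotheses of \eqref{adm}.

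Assume \eqref{inv} for some $i$. Shift $t_i$ to $0$, and write $M=M(t_i)$, $s=s(t_i)$ and $\tau=4\sigma/s$.

\emph{Step 2: weight and barriers.} Put
\[
E:=Ms^6e^{s(\theta+3h)+\varphi}=Ms^6e^{sX-(\Theta-s)b},\qquad J:=\{t\in(0,\tau):\Theta(t)-s\le6hs\}.
\]
Then $|J|\le\sqrt{6h}\,\tau$, and
\begin{equation}\label{env}
E\Theta^{n+2}\le Ms^{n+8}e^{sX-(\Theta-s)/2}.
\end{equation}
Where $\chi>0$, this is at most $e^{4hs}$. Hence $V=\chi a(E)$ satisfies $|V|+|\nabla V|\le Ch\Theta^2$ and $|V_t|\le Ch\Theta^3$. Also $\xi a'(\xi)\le Chs$ for $\xi\le e^{4hs}$. So conditions (a) and (b) of Lemma~\ref{lem:plan} hold for small $h$.

Suppose that $\chi(x)>0$ and
\begin{equation}\label{range}
|\xi|\le|\zeta|+E\Theta^{n+2}+Ms\,e^{sX_+^2}.
\end{equation}
By \eqref{zeta} and \eqref{env}, $\ln(2+|\xi|)\le o(\sqrt s)+sX_+(\one_J+3h)$. Since $g'(\xi)\le C\ln^2(2+|\xi|)$, we have, throughout the range \eqref{range},
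\begin{equation}\label{pot}
0\le\chi g'(\xi)\le\overline V:=s+Cs^2X_+^2(\one_J+h^2),
\end{equation}
where $C$ depends only on $g$. The quadratic vanishing at $X=0$ is what confines the amplified errors to the region where they can be removed.

Let $I:=[\tau/2,\tau/2+s^{-3}]$ and $Z:=\{X>0\}\times I$. Let $\vartheta(t)$ equal $1$ before $I$, vanish after $I$, and be affine on $I$. Define
\begin{gather*}
\nu(0):=\mu/4,\qquad\nu'(t):=C_2s\big(\mu^2+h^2+\one_J(t)\big),\\
\Upsilon:=\exp\big(C_2st+\nu(t)sX_+^2\big),\qquad\Upsilon_1:=\Upsilon\exp\big(2\mu\vartheta(t)sX_+^2\big).
\end{gather*}
For $0\le\nu_1\le3\mu\le1$ we have
\begin{equation}\label{lap}
\Delta e^{\nu_1sX_+^2}\le C(s+\mu^2s^2X_+^2)e^{\nu_1sX_+^2},
\end{equation}
where $C$ depends only on $b$.

We now fix the constants in the following order. Take $C_2$ larger by $2$ than the constants in \eqref{pot} and \eqref{lap}, and put $C_3:=e^{4\sigma C_2}$. Take $\mu$ with $16\sigma C_2\mu\le1$ and $3\mu(3+\max b)\le1$. Take $h$ so small that (a) and (b) hold and $16\sigma C_2(h^2+\sqrt{6h})\le\mu$. None of these choices depends on $\theta$ or $m$.

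With these choices, $\mu/4\le\nu\le3\mu/4$ on $[0,\tau]$. Also $2\mu|\vartheta'|sX_+^2\le s^5\one_Z$ for large $s$. Therefore
\begin{equation}\label{super}
\Upsilon_t-\Delta\Upsilon\ge(\overline V+s)\Upsilon,\qquad(\Upsilon_1)_t-\Delta\Upsilon_1\ge(\overline V-s^5\one_Z)\Upsilon_1 .
\end{equation}

\emph{Step 3: the control on $[0,\tau]$.} Split $u(\cdot,0)-\zeta(\cdot,0)=z^\flat+z^\sharp$, where $z^\flat$ is the restriction to the set $\{e^{\mu sX_+^2}\le6C_3\}$. By \eqref{inv},
\[
|z^\flat|\le36C_3^2M,\qquad|z^\sharp|\le Me^{2\mu sX_+^2}.
\]

The first part is passed to the simulated system. With $e^{t\Delta}$ the Dirichlet heat semigroup of $\Omega$, put
\[
\tilde f:=s^3\one_{\{t<s^{-3}\}}e^{t\Delta}z^\flat,\qquad y^\flat:=(1-s^3t)_+e^{t\Delta}z^\flat .
\]
Then $y^\flat_t-\Delta y^\flat=-\tilde f$, and $|\tilde f|\le\widetilde M$ by \eqref{slow}. Since $\tilde f$ is now known on $[0,\tau]$, so are $\zeta$ and $U_\zeta$.

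The second part is removed by a boundary control. For $w\in\mathcal W$, let $y$ solve
\[
y_t=\Delta y+\chi\big(g(\zeta+w+y)-g(\zeta+w)\big)-s^5\one_Zy,\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=z^\sharp .
\]
By \eqref{pot} and \eqref{super}, the functions $\pm M\Upsilon_1$ are a supersolution and a subsolution. So $|y|\le M\Upsilon_1$. Define
\[
F(w):=\chi\big(g(\zeta+w)-g(\zeta)-g(w)\big)+s^5\one_Zy .
\]
On $Z$ we have $E\ge\frac12Ms^6e^{sX}$ and $|y|\le C_3Me^{sX}$, so $s^5\one_Z|y|\le E$. As in \cite{CEM},
\[
|g(\zeta+w)-g(\zeta)-g(w)|\le C|w|\ln^2(2+|\zeta|).
\]
For $|w|\le|\zeta|$, this is the mean value theorem. For $|w|>|\zeta|>0$, the left side is at most $C|\zeta|\ln^2(2+|w|)$, and one uses $\ln(2+|w|)\le\ln(2+|\zeta|)+\ln(|w|/|\zeta|)$.

By \eqref{zeta}, it follows that $|F(w)|\le E+s|w|$. The map $F$ is continuous, by the energy estimate for $y$. Take $w$ from Lemma~\ref{lem:plan}, and apply
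\[
U:=U_\zeta+w|_{\partial\Omega}\qquad\text{on }[0,\tau].
\]
This control depends only on the samples $u(\cdot,t_0),\dots,u(\cdot,t_i)$.

\emph{Step 4: the error.} The function $v:=u-\zeta-w-y-y^\flat$ vanishes at $t=0$ and equals $d$ on $\partial\Omega$. Adding the equations above gives
\[
v_t-\Delta v=\chi\big(g(\zeta+w+y+y^\flat+v)-g(\zeta+w+y)\big)+(\chi-\chi^0)g(\zeta)+f .
\]
The middle term is supported in $\{X\ge h\}$, where $\Upsilon\ge e^{\mu sh^2/4}$. By \eqref{zeta}, it is bounded by $M\Upsilon$. If $|v|\le2M\Upsilon$, all the arguments of $g$ lie in the range \eqref{range}. In that case the right-hand side is bounded in modulus by
\[
\overline V|v|+\overline V|y^\flat|+2M\Upsilon\le\overline V|v|+s^3M\one_{\{t<s^{-3}\}}+2M\Upsilon .
\]
By \eqref{super}, the functions $\pm M(1+\min\{1,s^3t\})\Upsilon$ are a supersolution and a subsolution. Thus $u$ exists on $[0,\tau]$, and $|v|\le2M\Upsilon$.

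At $t=\tau$ we have $w=y^\flat=0$ and $\Upsilon_1=\Upsilon$. Therefore
\[
|u(\cdot,\tau)-\zeta(\cdot,\tau)|\le3C_3M\exp\big(\tfrac34\mu sX_+^2\big).
\]
By \eqref{slow}, this gives \eqref{inv} for $i+1$. Finally, $|u|\le Me^{Cs}$ on $[0,\tau]$. For large $R$, this is \eqref{adm} with $2m+2$ in place of $m$. Hence $\theta$ is admissible, and the proof is complete. \qed

\end{document}
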